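\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Uniform Stabilization of Discrete-Time Systems by Delayed Impulses:\\
An Exact Criterion for Periodic Event Triggering\\ with a Vanishing State Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a discrete-time system is stabilized by delayed impulses that are requested whenever a periodically sampled function of the state exceeds a vanishing threshold. The sampled function is assumed to dominate a class $\mathcal{K}_\infty$ function of the norm of the full state, the plant and the feedback obey a growth bound implied by continuity, and after each event the sensor waits $N$ steps, where $N$ exceeds the delay. We prove that the event-triggered loop is asymptotically stable, uniformly in the initial time, if and only if the loop that requests an impulse every $N$ steps is. The equivalence holds locally and globally, extends to input-to-state stability, and allows any closed shift-invariant family of bounded delays and packet losses. Under the Lyapunov hypotheses of Zhang and Braverman (constant delay, exponential threshold, no disturbance), we replace their sufficient condition by a strictly weaker one that does not involve the threshold, and we bound the decay rate and the inter-event times. The condition, the rate and the inter-event bounds are optimal over that class of systems. For undisturbed linear loops with a norm trigger and an exponential threshold, one spectral quantity decides both stability and the saving of impulses. Three examples are given.
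\end{abstract}

\section{Introduction}

An impulsive controller acts on a discrete-time plant at isolated moments and applies no input in between, which is attractive when actuation or communication is expensive \citep[see, e.g.,][]{LZ2019}. The moments may be fixed by a clock. They may also be generated by events, that is, by the violation of a condition on the state \citep{T2007}, and in periodic event-triggered control this condition is tested only on a sampling grid \citep{HDT2013}. Two questions arise for any such scheme: when is the closed loop stable, and how often do events occur?

For discrete-time systems with state delays, criteria for event-triggered impulsive stabilization were given by \citet{LHSH2019}, and sample-and-hold feedback was treated by \citet{ZBG2023}. A delay between an event and the resulting impulse was studied by \citet{ZB2023a} in continuous time and by \citet{ZB2023b} in discrete time. The latter paper is our starting point. It compares a Lyapunov function $V$ with the threshold $a(1-b)^k$ every $\Delta$ steps, and applies an impulse $\Gamma$ steps after each event. Suppose that $V$ grows by at most a factor $c$ in an uncontrolled step, and is multiplied by at most $\rho$ from an event to the step after its impulse. The main theorem of that paper states that
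\begin{equation}\label{old}
\rho c^{\Delta}\leq (1-b)^{\Delta+\Gamma+1}
\end{equation}
implies asymptotic stability, with inter-event times of at least $\Gamma+2$, for initial states in a ball below the threshold. Later work on actuation delays concerns prescribed-time stabilization \citep{MM2025} and pinning control of continuous-time networks \citep{ASZ2026}. These results are also sufficient conditions of Lyapunov type. We know of no weakening of \eqref{old} in the literature, and of no necessary condition for this scheme.

Condition \eqref{old} makes every single impulse push $V$ back under the threshold. Stability needs much less, and this paper identifies what it needs.
\begin{itemize}
\item For a full-state trigger with any vanishing threshold, and under a mild growth bound, the event-triggered loop is uniformly asymptotically stable, or uniformly input-to-state stable, \emph{if and only if} the periodically controlled loop is (Theorem~\ref{Th1}). No inequality on the evolution of $V$ is assumed. Bounded time-varying delays and packet losses are allowed, and so are state delays if the trigger sees the stored past of the state.
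\item Under exactly the hypotheses of \citet{ZB2023b} on $V$, and for their trigger, stability and global convergence hold as soon as
\[
\rho c^{N-\Gamma-1}<1,\qquad N=\Delta\lceil(\Gamma+1)/\Delta\rceil .
\]
This condition is optimal over the class of systems satisfying those hypotheses. We also find the worst-case decay rate and, for initial states below the threshold, the least possible distance between any two events (Theorem~\ref{Th2}).
\item For undisturbed linear loops with a norm trigger and an exponential threshold, we give exact spectral conditions for stability and for the saving of impulses (Theorem~\ref{Th3}).
\end{itemize}
The gain is not only in the constants. The plant in Example~\ref{Ex2} is globally stabilized by the unmodified trigger of \citet{ZB2023b}, with inter-event times of at least $\Gamma+2$. For the same delay and sampling period, no feedback law and no Lyapunov function satisfy the hypotheses of their theorem.

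Several ideas used below come from earlier work. \citet{HSB2008} studied linear systems whose control is updated periodically only while the state is outside a fixed neighbourhood of the origin, and derived ultimate bounds by comparison with the periodic loop. This is the closest precedent we know for the sufficiency part of Theorem~\ref{Th1}. The usual comparison treats skipped updates as a perturbation of a robustly stable loop. Here no such robustness is assumed, and a skipped impulse can shift the phase of all later ones, so we restart the periodic loop after each skip instead. Obtaining stability by combining a growing bound with a decaying one is taken from \citet{ZB2023a,ZB2023b}. The number $T$ in Theorem~\ref{Th2} is the discrete analogue of the inter-event bound in Theorem~1 of \citet{ZB2023a}, whose Theorem~2 contains the analogue of our bound for two consecutive events. The compactness argument in Theorem~\ref{Th3} is standard in the theory of the joint spectral radius \citep[see][]{J2009}.

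Section~\ref{Sec2} describes the closed loops and the assumptions. Section~\ref{Sec3} contains the theorems and their proofs, Section~\ref{Sec4} the examples, and Section~\ref{Sec5} some open questions.

\textbf{Notation.} We write $\mathbb{N}$, $\mathbb{Z}^+$ and $\mathbb{R}^+$ for the positive integers, the nonnegative integers and the nonnegative reals. The Euclidean norm and its induced matrix norm are both $\|\cdot\|$, and $\|w\|_\infty=\sup_k\|w(k)\|$. The class $\mathcal{K}$ consists of the continuous, strictly increasing maps $\mathbb{R}^+\to\mathbb{R}^+$ that vanish at zero, and $\mathcal{K}_\infty$ of its unbounded members. A map $\psi:\mathbb{R}^+\times\mathbb{Z}^+\to\mathbb{R}^+$ is in $\mathcal{KL}$ if each $\psi(\cdot,j)$ is in $\mathcal{K}$ and each $\psi(s,\cdot)$ is nonincreasing with limit zero. For a map $g$, the $j$-th iterate is $g^j$. Finally, $\delta[0]=1$, $\delta[k]=0$ for $k\neq0$, and $\inf\emptyset=\infty$.

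\section{Problem Formulation}\label{Sec2}

The plant is
\begin{equation}\label{sys}
x(k+1)=f(x(k),u(k),w(k)),\quad k\geq k_0,\qquad x(k_0)=x_0,
\end{equation}
with initial time $k_0\in\mathbb{Z}^+$, state $x(k)\in\mathbb{R}^n$, input $u(k)\in\mathbb{R}^m$, and $f(0,0,0)=0$. The disturbance $w$ takes values in a set $\mathcal{W}\subset\mathbb{R}^p$ containing $0$. Given event times $k_1<k_2<\cdots$ and a feedback law $\mathbf{k}:\mathbb{R}^n\to\mathbb{R}^m$ with $\mathbf{k}(0)=0$, the input is
\begin{equation}\label{pulse}
u(k)=\sum_{i}\mathbf{k}(x(k_i))\,\delta[k-k_i-d_i].
\end{equation}
Here $d_i\in\{0,1,\dots,\Gamma,\infty\}$ is the delay of the $i$-th impulse and $\Gamma\in\mathbb{Z}^+$. The value $d_i=\infty$ means that the impulse is lost, and its term is then omitted. The sequence $d=(d_1,d_2,\dots)$ ranges over a nonempty set $\mathcal{D}$ that is closed in the product topology and shift invariant, that is, $d\in\mathcal{D}$ implies $(d_2,d_3,\dots)\in\mathcal{D}$. Constant delays, arbitrary delays up to $\Gamma$, and a bounded number of consecutive losses all fit this description.

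Fix a sampling period $\Delta\in\mathbb{N}$ and let $\mathcal{S}=\{\Delta,2\Delta,\dots\}$. Fix also a \emph{waiting time} $N\in\mathcal{S}$ with $N\geq\Gamma+1$, a function $V:\mathbb{R}^n\to\mathbb{R}^+$, and a \emph{threshold} $\eta:\mathbb{Z}^+\to(0,\infty)$ with $\eta(k)\to0$ as $k\to\infty$. The trigger is
\begin{equation}\label{trigger}
\begin{aligned}
k_1&=\inf\{k\in\mathcal{S}: k\geq k_0,\ V(x(k))>\eta(k)\},\\
k_{i+1}&=\inf\{k\in\mathcal{S}: k\geq k_i+N,\ V(x(k))>\eta(k)\}.
\end{aligned}
\end{equation}
We call \eqref{sys}--\eqref{trigger} the \emph{event-triggered loop} $\Sigma_e$. The \emph{periodic loop} $\Sigma_p$ is \eqref{sys}--\eqref{pulse} with $k_i=k_0+(i-1)N$.

By the \emph{nominal setting} we mean
\[
\mathcal{W}=\{0\},\qquad d_i\equiv\Gamma,\qquad k_0=0,\qquad \eta(k)=aq^k,\quad a>0,\quad q=1-b\in(0,1).
\]
\citet{ZB2023b} work in this setting and resume testing at the first sampling time after $k_i+\Gamma$. Their trigger is therefore \eqref{trigger} with the smallest waiting time,
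\[
N_0=\Delta\lceil(\Gamma+1)/\Delta\rceil .
\]

We use input-to-state stability (ISS) in the sense of \citet{JW2001}, always uniformly in the initial time and in the delays.

\begin{definition}[Stability]\label{Def}
A loop $\Sigma_e$ or $\Sigma_p$ is \textbf{locally ISS} if there are $R\in(0,\infty]$, $\psi\in\mathcal{KL}$ and $\gamma\in\mathcal{K}$ such that
\begin{equation}\label{ISS}
\|x(k)\|\leq\max\{\psi(\|x_0\|,k-k_0),\ \gamma(\|w\|_\infty)\}
\end{equation}
whenever $k\geq k_0\geq0$, $d\in\mathcal{D}$ and $\max\{\|x_0\|,\|w\|_\infty\}<R$. It is \textbf{ISS} if one can take $R=\infty$. For $\mathcal{W}=\{0\}$, these properties are called \textbf{uniform asymptotic stability} and \textbf{uniform global asymptotic stability} (UGAS), respectively.
\end{definition}

Our first theorem needs only the following assumption.

\begin{assumption}\label{As1}
There are $\alpha,\kappa\in\mathcal{K}_\infty$ such that, for all $x,y\in\mathbb{R}^n$ and $w\in\mathcal{W}$,
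\begin{itemize}
\item[(B1)] $V(x)\geq\alpha(\|x\|)$;
\item[(B2)] $\|f(x,\mathbf{k}(y),w)\|\leq\kappa(\max\{\|x\|,\|y\|,\|w\|\})$.
\end{itemize}
\end{assumption}

\begin{remark}
Condition (B2) holds whenever $f$ and $\mathbf{k}$ are bounded on bounded sets and continuous at the origin, and in particular for maps that are continuous on the whole space. Condition (B1) does not relate $V$ to the dynamics, so $V(x)=\|x\|$ is always admissible.
\end{remark}

The second theorem uses instead the hypotheses of \citet{ZB2023b}. Put $g(x)=f(x,0,0)$ and $h(x)=f(g^\Gamma(x),\mathbf{k}(x),0)$. In the nominal setting, $x(k_i+\Gamma+1)=h(x(k_i))$.

\begin{assumption}\label{As2}
There are $\alpha,\beta\in\mathcal{K}$, $c\geq1$ and $\rho>0$ such that, for all $x\in\mathbb{R}^n$,
\begin{itemize}
\item[(A1)] $\alpha(\|x\|)\leq V(x)\leq\beta(\|x\|)$;
\item[(A2)] $V(g(x))\leq cV(x)$;
\item[(A3)] $V(h(x))\leq\rho V(x)$.
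\end{itemize}
\end{assumption}

The following terms are used in all the proofs. A \emph{decision time} of a solution of $\Sigma_e$ is a time $t\in\mathcal{S}$ with $t\geq k_0$ that lies in none of the open intervals $(k_i,k_i+N)$. The first decision time is at most $k_0+\Delta$. A decision time $t$ is of one of two kinds.
\begin{itemize}
\item It is an event time, and the next decision time is $t+N$.
\item It is \emph{idle}, meaning that $V(x(t))\leq\eta(t)$. Then $u=0$ on $[t,t+\Delta)$, and the next decision time is $t+\Delta$.
\end{itemize}
The decision times of $\Sigma_p$ are its times $k_i$. Since $N>\Gamma$, every impulse requested before a decision time is lost or is applied before that time.

\section{Main results}\label{Sec3}

We begin with the characterization of stability.

\begin{theorem}\label{Th1}
Let Assumption~\ref{As1} hold. Then $\Sigma_e$ is ISS if and only if $\Sigma_p$ is ISS, and $\Sigma_e$ is locally ISS if and only if $\Sigma_p$ is locally ISS. In particular, for $\mathcal{W}=\{0\}$ the same equivalences hold for UGAS and for uniform asymptotic stability. The inter-event times of $\Sigma_e$ are at least $N$, and hence at least $\Gamma+2$ if $N\neq\Gamma+1$.
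\end{theorem}

\begin{proof}
The last assertion is immediate from \eqref{trigger}. Write $\omega=\|w\|_\infty$, and enlarge $\kappa$ so that $\kappa(s)\geq s$. In either loop, let $t$ be the initial time or a decision time. For $k\geq t$ we have $u(k)=\mathbf{k}(y)$, where $y=0$ or $y=x(l)$ with $t\leq l\leq k$. So (B2) and induction give
\begin{equation}\label{growth}
\|x(k)\|\leq\kappa^{k-t}(\max\{\|x(t)\|,\omega\}),\qquad k\geq t.
\end{equation}

\emph{Sufficiency.} Let $\Sigma_p$ satisfy \eqref{ISS} with $R,\psi,\gamma$. Replacing $\psi(s,j)$ by $\max\{\psi(s,j),2^{-j}s\}$, we may assume that $\psi(s,0)\geq s$.

We first bound the state at idle times. Define
\[
e(j)=\sup_{l\geq j}\alpha^{-1}(\eta(l)),\qquad \chi(s)=s+\sup_{j\geq0}\min\{e(j),\kappa^j(s)\}.
\]
The sequence $e$ is positive and nonincreasing, with limit zero. Restricting the second supremum to $j\leq J$ changes it by at most $e(J)$. It is thus a uniform limit of continuous nondecreasing functions vanishing at zero, and so $\chi\in\mathcal{K}_\infty$. Let $R'$ solve $\kappa^\Delta(\chi(R'))=R$, with $R'=\infty$ if $R=\infty$. Consider a solution of $\Sigma_e$ with $s_0:=\max\{\|x_0\|,\omega\}<R'$. At an idle time $t$, (B1) gives $\|x(t)\|\leq e(t)\leq e(t-k_0)$, and \eqref{growth} gives $\|x(t)\|\leq\kappa^{t-k_0}(s_0)$. Therefore
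\begin{equation}\label{idle}
\|x(t)\|\leq\min\{\chi(s_0),\,e(t-k_0)\}\quad\text{at every idle time } t.
\end{equation}

Next we compare with the periodic loop. Fix $k\geq k_0$. If $[k_0,k]$ contains an idle time, let $t$ be the last one and put $t'=t+\Delta$. Otherwise let $t=k_0$ and let $t'$ be the first decision time. In both cases $0\leq t'-t\leq\Delta$, and
\[
z:=\kappa^\Delta(\max\{\|x(t)\|,\omega\})\leq\kappa^\Delta(\chi(s_0))<R.
\]
By \eqref{growth}, $\|x(l)\|\leq z$ for $t\leq l\leq t'$. If $k<t'$, it follows that $\|x(k)\|\leq\psi(z,0)$. If $k\geq t'$, then all decision times in $[t',k]$ are event times, so they are $t',t'+N,t'+2N,\dots$. Hence $x$ agrees on $[t',k]$ with a solution of $\Sigma_p$ that starts at time $t'$ from $x(t')$. The delay sequence of that solution is a shift of $d$ and belongs to $\mathcal{D}$. Thus $\|x(k)\|\leq\max\{\psi(z,k-t'),\gamma(\omega)\}$. With
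\[
\psi_1(s,j)=\psi\big(\kappa^\Delta(s),\max\{j-\Delta,0\}\big),
\]
which is in $\mathcal{KL}$, both cases yield
\begin{equation}\label{restart}
\|x(k)\|\leq\max\{\psi_1(\|x(t)\|,k-t),\ \psi_1(\omega,0),\ \gamma(\omega)\}.
\end{equation}

It remains to bound the first term in \eqref{restart}. If $[k_0,k]$ contains no idle time, this term is $\psi_1(\|x_0\|,k-k_0)$. Suppose that $t$ is idle, and set
\[
\chi_1(s)=\psi_1(\chi(s),0),\qquad
\zeta(j)=\max\big\{\psi_1(e(0),\lfloor j/2\rfloor),\ \psi_1(e(\lfloor j/2\rfloor),0)\big\}.
\]
Then $\chi_1\in\mathcal{K}$, and $\zeta$ is positive and nonincreasing with limit zero. One of $k-t$ and $t-k_0$ is at least $\lfloor(k-k_0)/2\rfloor$. So \eqref{idle} gives
\begin{align*}
\psi_1(\|x(t)\|,k-t)&\leq\min\{\chi_1(s_0),\zeta(k-k_0)\}\\
&\leq\max\Big\{\sqrt{\chi_1(\|x_0\|)\,\zeta(k-k_0)},\ \chi_1(\omega)\Big\},
\end{align*}
where the second line follows by considering $s_0=\|x_0\|$ and $s_0=\omega$ separately. Also $\psi_1(\omega,0)\leq\chi_1(\omega)$. Hence $\Sigma_e$ satisfies \eqref{ISS} with radius $R'$, the $\mathcal{KL}$ function $\max\{\psi_1(s,j),\sqrt{\chi_1(s)\zeta(j)}\}$, and the gain $\max\{\gamma,\chi_1\}$.

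\emph{Necessity.} Now let $\Sigma_e$ satisfy \eqref{ISS} with $R,\psi,\gamma$. Let $R'$ solve $\kappa^N(R')=R$, with $R'=\infty$ if $R=\infty$. The loop $\Sigma_p$ is invariant under translation of time, so it suffices to consider a solution $y$ of $\Sigma_p$ that starts at time $0$ and has $\max\{\|y(0)\|,\omega\}<R'$. Fix $j\geq0$.

Suppose that $t\in[0,j]$ is a multiple of $N$, that $\|y(t)\|<R$, and that $y(l)\neq0$ for every multiple $l$ of $N$ in $[t,j]$. We claim that
\begin{equation}\label{copy}
\|y(j)\|\leq\max\{\psi(\|y(t)\|,j-t),\ \gamma(\omega)\}.
\end{equation}
By (B1), the finitely many numbers $V(y(l))$ are positive. Choose $k_0\in\mathcal{S}$ so large that $\eta(k)$ is smaller than all of them for $k\geq k_0$. Start $\Sigma_e$ at time $k_0$ from $y(t)$, with the disturbance values and delays that $y$ meets from time $t$ on. By induction over $l$, this solution equals $y(l)$ at time $k_0+l-t$ and has an event there. So it equals $y(j)$ at time $k_0+j-t$, and \eqref{ISS} gives \eqref{copy}.

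If $y$ vanishes at no multiple of $N$ in $[0,j]$, we apply \eqref{copy} with $t=0$. Otherwise let $l$ be the last multiple of $N$ in $[0,j]$ with $y(l)=0$. By \eqref{growth}, $\|y\|\leq\kappa^N(\omega)<R$ on $[l,l+N]$. This bounds $y(j)$ if $j\leq l+N$, and if $j>l+N$ we apply \eqref{copy} with $t=l+N$. In every case,
\[
\|y(j)\|\leq\max\big\{\psi(\|y(0)\|,j),\ \gamma(\omega),\ \kappa^N(\omega),\ \psi(\kappa^N(\omega),0)\big\}.
\]
This is \eqref{ISS} for $\Sigma_p$ with radius $R'$.
\end{proof}

\begin{remark}\label{Rem1}
The loop $\Sigma_p$ involves neither $V$ nor $\eta$. One may therefore design $\mathbf{k}$ for the periodic loop and then choose the trigger freely, subject to (B1) and $\eta(k)\to0$. Taking $k_0=0$ in the sufficiency part gives asymptotic stability in the sense of \citet{ZB2023b}. The necessity part does need uniformity in $k_0$. For example, if $f(x,u,w)=u$, $\mathbf{k}(x)=2x$, $d_i\equiv\Gamma=0$ and $N=\Delta=1$, then $\Sigma_p$ is unstable, while every solution of $\Sigma_e$ that starts at time $0$ vanishes from time $1$ on.
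\end{remark}

\begin{remark}\label{RemDelay}
\citet{ZB2023b} ask for an extension of their scheme to plants with state delays. If $f$ depends on $x(k),\dots,x(k-\tau)$, take this whole window as the state. The function $V=\max_{0\leq l\leq\tau}\|x(k-l)\|$ satisfies (B1), and (B2) holds for continuous $f$ and $\mathbf{k}$. Theorem~\ref{Th1} then gives an exact criterion for any $\tau$. The sensor must store the window; a trigger that sees $x(k)$ alone is not covered.
\end{remark}

The next theorem determines what follows from the constants $c$ and $\rho$ alone. It does not use Assumption~\ref{As1}. Define
\[
\theta=\rho c^{N-\Gamma-1},\qquad \lambda=\frac{c}{q}>1,\qquad
T=\frac{\ln(c^{\Gamma+1}/\rho)}{\ln\lambda},\qquad r=\max\{q,\theta^{1/N}\}.
\]

\begin{theorem}\label{Th2}
Consider $\Sigma_e$ in the nominal setting. If Assumption~\ref{As2} holds and
\begin{equation}\label{new}
\theta=\rho c^{N-\Gamma-1}<1,
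\end{equation}
then the following statements hold for all $a>0$ and $q\in(0,1)$.
\begin{itemize}
\item[(i)] The trivial solution is Lyapunov stable, and every solution converges to zero, with
\begin{equation}\label{rate}
V(x(k))\leq(c/r)^{N+\Delta-1}\max\{a,V(x_0)\}\,r^k,\qquad k\geq0.
\end{equation}
\item[(ii)] If $V(x_0)\leq a$, then for all $i,j\in\mathbb{N}$ with $k_{i+j}<\infty$,
\begin{equation}\label{gap}
k_{i+j}-k_i\geq\max\{jN,\ \Delta\lfloor jT/\Delta\rfloor\}.
\end{equation}
For every $x_0\neq0$ and every $i\in\mathbb{N}$,
\begin{equation}\label{count}
k_i>(i-1)T-\log_\lambda(V(x_0)/a).
\end{equation}
\end{itemize}
Conversely, for any admissible $c,\rho,\Gamma,\Delta,N,a,q$, there is a scalar linear system that satisfies Assumption~\ref{As2} with these constants and has the following properties.
\begin{itemize}
\item[(iii)] If $\theta\geq1$, no nonzero solution converges to zero. If $\theta<1$, every nonzero solution has $\limsup_{k\to\infty}V(x(k))/r^k>0$, and for each $j$ there is an $x_0$ with $V(x_0)<a$ for which \eqref{gap} is an equality at $i=1$.
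\end{itemize}
\end{theorem}

\begin{proof}
An uncontrolled step multiplies $V$ by at most $c$. The $\Gamma+1$ steps that follow an event multiply it by at most $\rho$ in total, and $\rho<1\leq c^{\Gamma+1}$ by \eqref{new}. Hence, if $t$ is $0$ or a decision time,
\begin{equation}\label{crude}
V(x(k))\leq c^{k-t}V(x(t)),\qquad k\geq t.
\end{equation}
Put $Y(k)=V(x(k))/(aq^k)$. Since $\rho/c^{\Gamma+1}=\lambda^{-T}$, the same count gives
\begin{equation}\label{balance}
Y(t')\leq\lambda^{t'-t-jT}\,Y(t)
\end{equation}
whenever $t'\geq t$ is a decision time and $[t,t')$ contains exactly $j$ events.

(i) Let $E=\max\{a,V(x_0)\}$. We show by induction that
\begin{equation}\label{dec}
V(x(t))\leq(c/r)^\Delta Er^t\quad\text{at every decision time } t.
\end{equation}
For the first decision time $t=\Delta$, this follows from \eqref{crude}. If $t$ is idle, then
\[
V(x(t+\Delta))\leq c^\Delta aq^t\leq(c/r)^\Delta Er^{t+\Delta}.
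\]
If $t$ is an event time, then $V(x(t+N))\leq\theta V(x(t))\leq r^NV(x(t))$. This proves \eqref{dec}. Every $k\geq\Delta$ lies at most $N-1$ steps after a decision time, so \eqref{crude} and \eqref{dec} give \eqref{rate}. For $k<\Delta$, \eqref{rate} follows from \eqref{crude} with $t=0$. Since $r<1$, (A1) shows that $x(k)\to0$.

For stability, fix $\varepsilon>0$. Choose $J$ with $(c/r)^{N+\Delta-1}ar^J<\alpha(\varepsilon)$, and then $\sigma>0$ with $c^J\beta(\sigma)<\min\{a,\alpha(\varepsilon)\}$. If $\|x_0\|<\sigma$, then $V(x(k))<\alpha(\varepsilon)$ by \eqref{crude} for $k\leq J$, and by \eqref{rate} for $k>J$. Thus $\|x(k)\|<\varepsilon$ for all $k$.

(ii) Applying \eqref{balance} on $[0,k_i)$ gives $1<Y(k_i)\leq\lambda^{k_i-(i-1)T}V(x_0)/a$ for finite $k_i$, which is \eqref{count}. The trigger gives $k_{i+j}-k_i\geq jN$, and this proves \eqref{gap} if $T\leq N$. Suppose that $T>N$. Since $\lambda^T=c^N/\theta$, this means $\theta<q^N$, so $r=q$. With $E=a$, \eqref{dec} reads $Y(k_i)\leq\lambda^\Delta$. By \eqref{balance},
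\[
1<Y(k_{i+j})\leq\lambda^{k_{i+j}-k_i-jT+\Delta}.
\]
So $k_{i+j}-k_i$ is a multiple of $\Delta$ that exceeds $jT-\Delta$. The least such multiple is $\Delta\lfloor jT/\Delta\rfloor$.

(iii) Take
\[
f(x,u,0)=cx+u,\qquad \mathbf{k}(x)=(\rho-c^{\Gamma+1})x,\qquad V(x)=|x|.
\]
Then $g(x)=cx$ and $h(x)=\rho x$, so (A2), (A3) and \eqref{balance} are equalities. From one decision time to the next, $V$ is multiplied by exactly $c^\Delta$ or exactly $\theta$. If $\theta\geq1$, then $V(x(t))\geq V(x_0)$ at all decision times, and no nonzero solution converges to zero.

Let $\theta<1$ and $x_0\neq0$. At all decision times, $V(x(t))\geq\theta^{t/N}V(x_0)>0$. There are infinitely many events, because $V$ does not decrease without impulses while the threshold tends to zero. At each event $V(x(k_i))>aq^{k_i}$. These two lower bounds give $\limsup_k V(x(k))/r^k>0$.

Finally let $x_0=a$. At a decision time $t$ preceded by exactly $j$ events, $Y(t)=\lambda^{t-jT}$. Hence $k_1=\Delta$ and
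\[
k_{j+1}=\max\{k_j+N,\ \Delta+\Delta\lfloor jT/\Delta\rfloor\}.
\]
If $T\leq N$, induction gives $k_{j+1}=\Delta+jN$. If $T>N$, then $\Delta\lfloor jT/\Delta\rfloor\geq\Delta\lfloor(j-1)T/\Delta\rfloor+N$, and induction gives $k_{j+1}=\Delta+\Delta\lfloor jT/\Delta\rfloor$. So \eqref{gap} is an equality at $i=1$. For fixed $j$, the decisions up to $k_{j+1}$ amount to finitely many inequalities $Y(t)>1$ or $Y(t)\leq1$. All of them persist when $x_0$ is slightly decreased, so equality also holds for some $x_0\in(0,a)$.
\end{proof}

\begin{remark}\label{Rem2}
Condition \eqref{old} is equivalent to $T\geq\Delta+\Gamma+1$. Take $N=N_0$, and note that $N_0\leq\Delta+\Gamma$. Then \eqref{old} implies $\theta<q^N<1$ and $\Delta\lfloor T/\Delta\rfloor>\Gamma+1$, so Theorem~\ref{Th2} contains the main theorem of \citet{ZB2023b}. It also shows what \eqref{old} is needed for.
\begin{itemize}
\item If $\Delta$ does not divide $\Gamma+1$, then $N_0\geq\Gamma+2$. Both conclusions of their theorem hold under \eqref{new}, for their trigger and for every initial state.
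\item If $\Delta$ divides $\Gamma+1$, then \eqref{new} reads $\rho<1$ for their trigger. By (ii) and (iii), \eqref{old} is then exactly the condition under which the gap $\Gamma+2$ holds throughout the class for initial states below the threshold. With the waiting time $N=N_0+\Delta$, both conclusions hold for every initial state under the weaker condition $\rho c^\Delta<1$.
\end{itemize}
Letting $j\to\infty$ in \eqref{gap}, and using the solution with $x_0=a$ above, we see that under \eqref{new} the smallest long-run average inter-event time in the class is $\max\{N,T\}$. It does not depend on $a$, which agrees with what those authors observed in simulations.
\end{remark}

We now consider linear loops,
\begin{equation}\label{lin}
f(x,u,0)=Ax+Bu,\qquad \mathbf{k}(x)=Kx,\qquad \mathcal{W}=\{0\},\qquad \eta(k)=aq^k,
\end{equation}
where $a>0$, $q\in(0,1)$, and $V$ is any norm on $\mathbb{R}^n$. The set $\mathcal{D}$ and the initial time are again general. We have $x(k_i+N)=P_{d_i}x(k_i)$, where
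\[
P_l=A^N+A^{N-l-1}BK\quad(0\leq l\leq\Gamma),\qquad P_\infty=A^N.
\]
Let $\Pi_0(d)=I$ and $\Pi_j(d)=P_{d_j}\cdots P_{d_1}$. By shift invariance, the sequence $\max_{d\in\mathcal{D}}\|\Pi_j(d)\|$ is submultiplicative, so the limit
\[
\hat r=\lim_{j\to\infty}\ \max_{d\in\mathcal{D}}\|\Pi_j(d)\|^{1/(jN)}
\]
exists. For the constant delay $\Gamma$, the number $\hat r^N$ is the spectral radius of $P_\Gamma$. For arbitrary delays without losses, it is the joint spectral radius of $P_0,\dots,P_\Gamma$.

\begin{theorem}\label{Th3}
Consider $\Sigma_e$ with the data \eqref{lin} and a norm $V$.
\begin{itemize}
\item[(i)] $\Sigma_e$ is UGAS if and only if $\hat r<1$. If $\hat r\geq1$, then for each $k_0\in\mathcal{S}$, and also for $k_0=0$ when $A$ is invertible, some solution does not converge to zero.
\item[(ii)] For every $\mu\in[q,1)$ with $\mu>\hat r$, there is an $M$ such that all solutions satisfy
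\begin{equation}\label{linrate}
V(x(k))\leq M\max\{aq^{k_0},V(x_0)\}\,\mu^{k-k_0},\qquad k\geq k_0.
\end{equation}
If $A$ has an eigenvalue of modulus at least one, no such estimate holds with $0<\mu<\max\{q,\hat r\}$.
\item[(iii)] If $\hat r<q$, there is a $J\in\mathbb{N}$ such that every solution has $\liminf_{i\to\infty}k_i/i\geq N+\Delta/J$. If $\hat r\geq q$, some solution has $k_{i+1}-k_i=N$ for all $i$.
\end{itemize}
\end{theorem}

\begin{proof}
We start with the positive statements. Let $\mu>\hat r$. By the definition of $\hat r$, there is a $C$ such that all solutions of $\Sigma_p$ satisfy $V(x(k))\leq C\mu^{k-k_0}V(x_0)$. If $\hat r<1$, then $\Sigma_p$ is UGAS, and so is $\Sigma_e$ by Theorem~\ref{Th1}.

For a solution of $\Sigma_e$ and a time $k$, choose $t$ and $t'$ as in the proof of Theorem~\ref{Th1}. On $[t,k]$ the solution makes at most $\Delta$ uncontrolled steps and then follows $\Sigma_p$. Therefore
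\begin{equation}\label{linrestart}
V(x(k))\leq M\mu^{k-t}V(x(t)),
\end{equation}
with $M\geq1$ independent of the solution and of $k$. If $\mu\geq q$ and $t$ is idle, then $V(x(t))\leq aq^{k_0}\mu^{t-k_0}$. If $t$ is not idle, then $t=k_0$. This proves \eqref{linrate}.

If $\hat r<q$, use \eqref{linrestart} with $\mu\in(\hat r,q)$. An event time $k$ that precedes all idle times satisfies $aq^k<M\mu^{k-k_0}V(x_0)$. There are only finitely many such $k$, so an idle time exists. For a later event time $k$, with last preceding idle time $t$, we get $aq^k<M\mu^{k-t}aq^t$. Thus $k-t<\ln M/\ln(q/\mu)$. Consequently there is a $J$, independent of the solution, such that after the first idle time at most $J$ consecutive decision times are events. Then $k_{i+J}\geq k_i+JN+\Delta$ for all large $i$, which proves the first part of (iii).

For the negative statements, suppose first that $\hat r\geq q$. We claim that there are $\xi\in\mathbb{R}^n$ and $d\in\mathcal{D}$ with
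\begin{equation}\label{slow}
V(\Pi_j(d)\xi)\geq\hat r^{jN}\quad\text{for all } j\geq0.
\end{equation}
If not, each pair $(\xi,d)$ in the compact set $\{V=2\}\times\mathcal{D}$ satisfies $V(\Pi_j(d)\xi)<\hat r^{jN}$ for some $j\geq1$. For fixed $j$ this is an open condition, so we may take $j\leq L$ with $L$ independent of the pair. By homogeneity, every pair $(\xi,d)\in\mathbb{R}^n\times\mathcal{D}$ has a $j\in\{1,\dots,L\}$ with $\hat r^{-jN}V(\Pi_j(d)\xi)\leq V(\xi)/2$. By shift invariance we can iterate this. A product of length $j$ then splits into at least $j/L-1$ such blocks and a remainder of fewer than $L$ factors. Hence
\[
V(\Pi_j(d)\xi)\leq C'\,2^{-j/L}\,\hat r^{jN}V(\xi)
\]
for all $j,\xi,d$ and some constant $C'$. This contradicts the definition of $\hat r$, and \eqref{slow} follows.

Start $\Sigma_e$ at $k_0\in\mathcal{S}$ from $2a\xi$, with this $d$. By induction, $k_0+jN$ is an event time for every $j\geq0$, since
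\[
V(x(k_0+jN))\geq2a\hat r^{jN}>aq^{k_0+jN}.
\]
If $A$ is invertible, the solution that starts at time $0$ from $2aA^{-\Delta}\xi$ reaches $2a\xi$ at time $\Delta$ and behaves in the same way. This completes the proof of (i) and (iii), and rules out \eqref{linrate} for $\mu<\hat r$ when $\hat r\geq q$.

It remains to rule out $\mu<q$ when $A$ has an eigenvalue of modulus at least one. Choose $v\in\mathbb{R}^n$ with $A^kv\not\to0$, and start at time $0$ from $\varepsilon v$, where $\varepsilon>0$. The first event time is finite, for otherwise $A^{j\Delta}v\to0$ and hence $A^kv\to0$. Moreover, $k_1\to\infty$ as $\varepsilon\to0$. For small $\varepsilon$, \eqref{linrate} would give $aq^{k_1}<V(x(k_1))\leq Ma\mu^{k_1}$, which is impossible for large $k_1$.
\end{proof}

\begin{remark}
For a constant delay, Theorem~\ref{Th3} solves the design problem: a gain $K$ that makes $\Sigma_e$ UGAS exists if and only if the pair $(A^N,A^{N-\Gamma-1}B)$ is stabilizable. Given such a gain, the trigger saves a positive fraction of the impulses of $\Sigma_p$ on every solution exactly when $b<1-\hat r$.
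\end{remark}

\section{Examples}\label{Sec4}

\begin{example}\label{Ex1}
We return to the first example of \citet{ZB2023b},
\[
x(k+1)=1.02\,x(k)+0.1\tanh(x(k))+1.5\,u(k),
\]
with $\mathbf{k}(x)=Kx$, $V(x)=|x|$, constant delay $\Gamma=1$, and $N=\Delta=2$.
\end{example}

For $x\neq0$, the ratio $g(x)/x$ lies between $1.02$ and $1.12$, and it tends to these values as $|x|\to\infty$ and as $x\to0$, respectively. The smallest constants in Assumption~\ref{As2} are therefore
\[
c=1.12,\qquad \rho=\max\{|1.0404+1.5K|,\ |1.2544+1.5K|\}.
\]
(The sum $1.02+0.1$ is printed as $1.03$ in that paper.) Here $\theta=\rho$, so \eqref{new} holds exactly when
\[
-2.0404/1.5<K<-0.1696 .
\]
For these gains the periodic loop is UGAS, and by Theorem~\ref{Th1} so is $\Sigma_e$, for all $a$ and $b$. The interval is exact up to its endpoints. To its right, $h'(0)>1$. To its left, $h(x)/x$ has a limit below $-1$ as $|x|\to\infty$. In both cases $\Sigma_p$ is not UGAS, and neither is $\Sigma_e$.

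For the gain $K=-0.45$ used in that paper, $\rho=0.5794$, and \eqref{old} requires $b<0.077$. The simulations reported there for $b=0.1$ and $b=0.14$ thus lie outside \eqref{old}, and they are covered by Theorem~\ref{Th2}. Table~\ref{table} compares the event counts reported there with the upper bounds that follow from \eqref{count}. The difference is below one percent in each case.

\begin{table}[ht]
\centering
\caption{Number of events on $[0,3000]$ for $K=-0.45$: the counts reported by \citet{ZB2023b} and the upper bounds from \eqref{count}.}\label{table}
\medskip
\begin{tabular}{ccccccc}
\toprule
 & & & \multicolumn{2}{c}{$x_0=0.1$} & \multicolumn{2}{c}{$x_0=3$}\\
$a$ & $b$ & $T$ & reported & bound & reported & bound\\
\midrule
5 & 0.04 & 5.011 & 592 & 594 & 595 & 599\\
5 & 0.07 & 4.155 & 716 & 717 & 719 & 722\\
24 & 0.07 & 4.155 & 713 & 715 & 715 & 720\\
\bottomrule
\end{tabular}
\end{table}

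\begin{example}\label{Ex2}
Consider \eqref{lin} with constant delay $\Gamma=1$, sampling period $\Delta=3$, waiting time $N=N_0=3$, and
\[
A=\begin{bmatrix}1&-1\\1&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.
\]
\end{example}

With $K=\begin{bmatrix}-2&2\end{bmatrix}$ we find
\[
P_1=A(A^2+BK)=\begin{bmatrix}0&-4\\0&0\end{bmatrix},
\]
so $\hat r=0$. By Theorem~\ref{Th3}, $\Sigma_e$ is UGAS for every norm $V$ and all $a$ and $b$, and it saves a positive fraction of the impulses. Its inter-event times are at least $3=\Gamma+2$.

On the other hand, for this plant and these values of $\Gamma$ and $\Delta$, Assumption~\ref{As2} and \eqref{old} cannot both hold, whatever the function $V$, the threshold parameters and the feedback law, linear or not. If they held, then $V(h(g^2(x)))\leq\rho c^2V(x)$ with $\rho c^2\leq\rho c^3<1$, and all orbits of $h\circ g^2$ would converge to zero. But $A^4=-4I$, so
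\[
h(g^2(x))=-4x+B\,\mathbf{k}(A^2x).
\]
This map multiplies the first coordinate by $-4$, a contradiction.

\begin{example}\label{Ex3}
Let $\tau\in\mathbb{N}$ and consider the disturbed plant with state delay
\[
x(k+1)=1.1\,x(k)+0.05\sin(x(k-\tau))+u(k)+w(k).
\]
The $i$-th impulse has the value $-1.15\,x(k_i)$ and an arbitrary unknown delay $d_i\in\{0,1\}$. We take $\Gamma=1$, $N=\Delta=3$, and $V=\max_{0\leq l\leq\tau}|x(k-l)|$.
\end{example}

By Remark~\ref{RemDelay}, it is enough to study the periodic loop started at time $0$. Let $k\geq3$, and let $t$ be the largest multiple of $3$ with $t\leq k$. Let $\bar v$ be the largest value of $|0.05\sin(x(l-\tau))+w(l)|$ for $t-3\leq l<k$. Since $|1.1^3-1.15\cdot1.1^{2-d_i}|\leq0.066$ for both delays,
\[
|x(t)|\leq0.066\,|x(t-3)|+3.31\,\bar v,\qquad |x(k)|\leq1.1\,|x(t)|+2.1\,\bar v.
\]
Combining these inequalities gives
\[
|x(k)|\leq0.4\max\{|x(l)|: l\geq-\tau,\ k-\tau-5\leq l<k\}+6\|w\|_\infty .
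\]
With $\nu=0.4^{1/(\tau+5)}$, induction on $k$ yields
\[
|x(k)|\leq\nu^{k-2}\max_{-\tau\leq l\leq2}|x(l)|+10\|w\|_\infty,\qquad k\geq-\tau .
\]
The values $|x(1)|$ and $|x(2)|$ are bounded linearly in terms of the initial window and $\|w\|_\infty$, so $\Sigma_p$ is ISS. By Theorem~\ref{Th1}, $\Sigma_e$ is ISS for every $\tau$ and every vanishing threshold, with inter-event times of at least $\Gamma+2$.

\section{Conclusions}\label{Sec5}

With a full-state trigger, a vanishing threshold and a mild growth bound, delayed event-triggered impulses give uniform asymptotic stability or ISS exactly when periodic impulses do. Under the Lyapunov hypotheses of Zhang and Braverman, the optimal stability condition over the class is $\rho c^{N-\Gamma-1}<1$. The threshold then affects the decay rate and the event frequency, whose worst cases we have determined. Two questions remain open. One is to find an exact criterion when the trigger sees only an output, so that an idle sample no longer implies a small state. The other is to allow a new event while an earlier impulse is still in transit, that is, $N\leq\Gamma$.

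\begin{thebibliography}{99}

\bibitem[Astri et~al.(2026)]{ASZ2026}
Astri, E., Saleem, H., \& Zhang, K. (2026). Event-triggered pinning impulsive control of complex networks with actuation delays: Stability analysis and Zeno-free conditions. arXiv:2608.24074.

\bibitem[Heemels et~al.(2013)]{HDT2013}
Heemels, W. P. M. H., Donkers, M. C. F., \& Teel, A. R. (2013). Periodic event-triggered control for linear systems. \emph{IEEE Transactions on Automatic Control}, 58, 847--861.

\bibitem[Heemels et~al.(2008)]{HSB2008}
Heemels, W. P. M. H., Sandee, J. H., \& van den Bosch, P. P. J. (2008). Analysis of event-driven controllers for linear systems. \emph{International Journal of Control}, 81, 571--590.

\bibitem[Jiang and Wang(2001)]{JW2001}
Jiang, Z.-P., \& Wang, Y. (2001). Input-to-state stability for discrete-time nonlinear systems. \emph{Automatica}, 37, 857--869.

\bibitem[Jungers(2009)]{J2009}
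Jungers, R. (2009). \emph{The Joint Spectral Radius: Theory and Applications}. Springer.

\bibitem[Liu et~al.(2019)]{LHSH2019}
Liu, B., Hill, D. J., Sun, Z., \& Huang, J. (2019). Event-triggered control via impulses for exponential stabilization of discrete-time delayed systems and networks. \emph{International Journal of Robust and Nonlinear Control}, 29, 1613--1638.

\bibitem[Liu and Zhang(2019)]{LZ2019}
Liu, X., \& Zhang, K. (2019). \emph{Impulsive Systems on Hybrid Time Domains}. Springer.

\bibitem[Mapui and Mukhopadhyay(2025)]{MM2025}
Mapui, A., \& Mukhopadhyay, S. (2025). Practical prescribed/prescribed time stabilization via event-triggered impulsive control with actuation delays. \emph{Systems \& Control Letters}, 204, 106149.

\bibitem[Tabuada(2007)]{T2007}
Tabuada, P. (2007). Event-triggered real-time scheduling of stabilizing control tasks. \emph{IEEE Transactions on Automatic Control}, 52, 1680--1685.

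\bibitem[Zhang and Braverman(2023a)]{ZB2023a}
Zhang, K., \& Braverman, E. (2023a). Event-triggered impulsive control for nonlinear systems with actuation delays. \emph{IEEE Transactions on Automatic Control}, 68, 540--547. arXiv:2206.03643.

\bibitem[Zhang and Braverman(2023b)]{ZB2023b}
Zhang, K., \& Braverman, E. (2023b). Delayed impulsive stabilisation of discrete-time systems: A periodic event-triggering algorithm. arXiv:2304.12976.

\bibitem[Zhang et~al.(2023)]{ZBG2023}
Zhang, K., Braverman, E., \& Gharesifard, B. (2023). Event-triggered control for discrete-time delay systems. \emph{Automatica}, 147, 110688. arXiv:2209.07560.

\end{thebibliography}

\end{document}
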